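\documentclass[11pt,fleqn]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\def\ba{\boldsymbol{a}}
\def\bb{\boldsymbol{b}}
\def\bc{\boldsymbol{c}}
\def\bd{\boldsymbol{d}}
\def\be{\boldsymbol{e}}
\def\bg{\boldsymbol{g}}
\def\bk{\boldsymbol{k}}
\def\bs{\boldsymbol{s}}
\def\bt{\boldsymbol{t}}
\def\bx{\boldsymbol{x}}
\def\bz{\boldsymbol{z}}
\def\bX{\boldsymbol{X}}
\def\bZ{\boldsymbol{Z}}
\def\bnu{\boldsymbol{\nu}}
\def\btau{\boldsymbol{\tau}}
\def\bfeta{\boldsymbol{\eta}}
\def\btheta{\boldsymbol{\theta}}
\def\bzero{\mathbf{0}}
\DeclareMathOperator{\cp}{cp}

\title{An elementary proof of Ozawa's decay rate formula for nonnegative matrices of two-dimensional quasi-birth-and-death type}
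\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ozawa determined the exponential decay rates, in every direction, of the occupation and hitting measures of a nonnegative matrix of two-dimensional quasi-birth-and-death type. We give a short self-contained proof of his formula. We assume that the matrix with its level zero deleted is irreducible and has a finite potential, and that the three induced matrices are irreducible and their convergence regions have a common point. These conditions are weaker than the original ones. The upper bound on the measures comes from a Lyapunov function, and the lower bound from averaging their logarithms over translations. Neither G-matrices, complex analysis nor large deviation theorems are needed.

\smallskip
\textit{Keywords}: quasi-birth-and-death process, occupation measure, hitting measure, asymptotic decay rate, Lyapunov function, Jensen's inequality
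\end{abstract}

%
%
\section{Introduction} \label{sec:intro}

A two-dimensional quasi-birth-and-death (2d-QBD) process is a skip-free reflecting random walk in the quadrant, modulated by finitely many phases. Ozawa \cite{Ozawa25} replaced its transition matrix by a general nonnegative matrix with the same block pattern. His main result, formulae (1.4) and (1.5) of \cite{Ozawa25}, gives the directional decay rates of the occupation measure and the hitting measure of that matrix. The purpose of this paper is to prove that result by elementary means.

We begin with the model. A state is a pair $(\bx,j)$, where $\bx=(x_1,x_2)\in\mathbb{Z}^2$ is its level and $j\in S_0=\{1,\dots,s_0\}$ its phase. For $\alpha\subset\{1,2\}$ and $\bk\in\mathbb{Z}^2$, let $A^\alpha_{\bk}$ be a nonnegative $s_0\times s_0$ matrix, which vanishes unless $\bk\in\{-1,0,1\}^2$ and $k_i\ge 0$ for all $i\notin\alpha$. Put $\alpha(\bx)=\{i;\,x_i>0\}$. The matrix $T$ and, for $\beta\in\{\{1\},\{2\},\{1,2\}\}$, the induced matrix $T^\beta$ have the blocks
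\[
T_{\bx,\bx+\bk}=A^{\alpha(\bx)}_{\bk},\qquad T^\beta_{\bx,\bx+\bk}=A^{\alpha(\bx)\cup\beta}_{\bk}.
\]
The levels range over $\mathbb{Z}_+^2$ for $T$, over $\mathbb{Z}\times\mathbb{Z}_+$ for $T^{\{1\}}$, over $\mathbb{Z}_+\times\mathbb{Z}$ for $T^{\{2\}}$ and over $\mathbb{Z}^2$ for $T^{\{1,2\}}$. Let $\hat T$ be the restriction of $T$ to $\hat{\mathbb{S}}=(\mathbb{Z}_+^2\setminus\{\bzero\})\times S_0$, and let $\hat\bt_{01}=(T_{\bzero,\bx})_{\bx\ne\bzero}$ and $\hat\bt_{10}=(T_{\bx,\bzero})_{\bx\ne\bzero}$. The \textit{occupation measure} $\hat\bnu$ and the \textit{hitting measure} $\hat\bg$ are
\[
\hat\bnu=\hat\bt_{01}\hat\Phi,\qquad \hat\bg=\hat\Phi\,\hat\bt_{10},\qquad\mbox{where } \hat\Phi=\sum_{n=0}^\infty \hat T^n .
\]

For $\btheta\in\mathbb{R}^2$, let $M^\beta(\btheta)$ be the moment generating matrix of $T^\beta$ in the coordinates belonging to $\beta$. It is indexed by the states of $T^\beta$ with $x_i=0$ for all $i\in\beta$, and its blocks are
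\begin{equation}
M^\beta(\btheta)_{\bx,\bx'}=\sum_{\bk\in\mathbb{Z}^2;\ k_i=0\text{ for }i\notin\beta} e^{\langle\bk,\btheta\rangle}\,T^\beta_{\bx,\bx'+\bk}.
\label{eq:M}
\end{equation}
In \cite{Ozawa25}, these three matrices are written $\bar A^{\{1\}}_*(e^{\theta_1})$, $\bar A^{\{2\}}_*(e^{\theta_2})$ and $A^{\{1,2\}}_{*,*}(e^{\theta_1},e^{\theta_2})$. Only the last one has finite dimension. Set
\[
\Gamma^\beta=\{\btheta\in\mathbb{R}^2;\ \cp(M^\beta(\btheta))>1\},
\]
where $\cp(M)=\sup\{r\ge0;\ \sum_n r^nM^n\mbox{ is entry-wise finite}\}$ is the convergence parameter. Membership of $\Gamma^{\{i\}}$ depends on $\theta_i$ alone. Three conditions are in force in all that follows.

\begin{assumption} \label{as:irreducible}
Each of $\hat T$, $T^{\{1\}}$, $T^{\{2\}}$ and $T^{\{1,2\}}$ is irreducible.
\end{assumption}

\begin{assumption} \label{as:finite}
Every entry of $\hat\Phi$ is finite.
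\end{assumption}

\begin{assumption} \label{as:common}
There is a point $\btheta^0\in\Gamma^{\{1\}}\cap\Gamma^{\{2\}}\cap\Gamma^{\{1,2\}}$.
\end{assumption}

Call $\bs\in\mathbb{R}^2$ \textit{feasible} if
\begin{equation}
s_i\le\sup\{\theta_i;\ \btheta\in\Gamma^{\{i\}}\cap\Gamma^{\{1,2\}},\ \theta_{3-i}<s_{3-i}\},\qquad i=1,2,
\label{eq:feasible}
\end{equation}
and let $\bs^*$ be the feasible point that maximizes $s_1+s_2$. Its existence and uniqueness will come out of the proof. Let $\bs_R^*$ be the corresponding point for the reversed regions $\Gamma_R^\beta=-\Gamma^\beta$. The formulae to be proved are, for $\bc\in\mathbb{Z}_+^2\setminus\{\bzero\}$ and $j_0,j\in S_0$,
\begin{align}
\lim_{n\to\infty}\frac1n\log\hat\nu_{(\bzero,j_0),(n\bc,j)}
&=-\min_{i=1,2}\,\sup\{\langle\bc,\btheta\rangle;\ \btheta\in\Gamma^{\{1,2\}},\ \theta_i<s_i^*\}, \label{eq:main_o}\\
\lim_{n\to\infty}\frac1n\log\hat g_{(n\bc,j),(\bzero,j_0)}
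&=-\min_{i=1,2}\,\sup\{\langle\bc,\btheta\rangle;\ \btheta\in\Gamma_R^{\{1,2\}},\ \theta_i<s_{R,i}^*\}. \label{eq:main_h}
\end{align}
Row $j_0$ of $\hat\bt_{01}$ must be nonzero in \eqref{eq:main_o}, and column $j_0$ of $\hat\bt_{10}$ in \eqref{eq:main_h}. This proviso is tacit in \cite{Ozawa25}; without it, the entries in question are all zero.

\begin{remark}
Our conditions follow from those of \cite{Ozawa25}. Assumptions \ref{as:finite} and \ref{as:common} are Assumptions 1.3 and 4.1 there, and Assumption 1.2 there makes each $T^\beta$ irreducible. Assumption 2.1 there makes $\hat T$ irreducible on each of the overlapping sets $\{x_1\ge1\}$ and $\{x_2\ge1\}$, hence on their union $\hat{\mathbb{S}}$. We use neither aperiodicity nor Assumption 4.2 of \cite{Ozawa25}, which is an a priori condition on the convergence domains of $\hat\bnu$.
\end{remark}

The proof in \cite{Ozawa25} uses compensation equations and G-matrix functions to locate the dominant singularities of generating functions, in four separate cases. It relies on Ozawa and Kobayashi \cite{Ozawa18} for the singularities, on Ozawa \cite{Ozawa21} for the asymptotics of killed walks, and on Ozawa \cite{Ozawa22,Ozawa23} for general directions. That method also gives polynomial prefactors (Theorems 4.5 and 4.6 of \cite{Ozawa25}), which we do not treat. Miyazawa \cite{Miyazawa15} studied stationary 2d-QBD processes through superharmonic vectors, under an additional structural condition. For walks without phases, decay rates were obtained by Borovkov and Mogul'skii \cite{Borovkov01} and Miyazawa \cite{Miyazawa09}, and exact asymptotics of Green functions by Ignatiouk-Robert \cite{Ignatiouk23}.

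Our proof needs only the Perron--Frobenius theorem for finite matrices and basic facts about convexity. Several of its ideas have precedents. Adding two exponential Lyapunov functions, each dominant near one axis, is a device from the theory without phases; see Section 6 of \cite{Ignatiouk23} for Lyapunov functions in this role. The description of the rates by an optimization problem goes back to \cite{Miyazawa09}. Our lower bound reflects the large deviation picture of \cite{Borovkov01}, in which a path follows an axis and then crosses the interior. The step that replaces the analytic work is Lemma \ref{le:average}, which averages the increments of the logarithm of the measure over translations. It combines the classical fact that geometric means of subinvariant vectors are subinvariant with an averaging like the one Damron and Hanson \cite{Damron14} applied to Busemann functions in first-passage percolation.

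Section \ref{sec:preliminary} collects elementary facts. Section \ref{sec:convergence} proves that certain generating functions converge and deduces the upper bound on the occupation measure. Section \ref{sec:occupation} proves the lower bound and \eqref{eq:main_o}, see Theorem \ref{th:occupation}. Section \ref{sec:hitting} derives \eqref{eq:main_h} by transposition, see Theorem \ref{th:hitting}. Section \ref{sec:conclusion} comments on the role of the dimension.

\medskip
\textit{Notation.}
The unit vectors of $\mathbb{R}^2$ are $\be_1$ and $\be_2$, and $|\cdot|$ is the maximum norm. Inequalities between vectors, strict or not, hold in every coordinate, and $\sup\emptyset=-\infty$. For a state $y=(\bx,j)$ we put $\bz+y=(\bz+\bx,j)$. The entries of a matrix $Q$ are written $Q(y,y')$. A path of $Q$ is a sequence of states joined by positive entries, and its weight is the product of these entries. Measures are row vectors and functions are column vectors. The letters $C,C_1,C_2$ denote finite constants that do not depend on the state.

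%
%
\section{Preliminaries} \label{sec:preliminary}

\subsection{Induced matrices and their regions}

Extend all matrices by zeros to $\mathbb{Z}^2\times S_0$. The block structure will be used only through two properties.
\begin{itemize}
\item[(P1)] The entries of $\hat T$ and $T^\beta$ take finitely many values and vanish between levels at distance greater than $1$. The matrix $T^\beta$ is invariant under translation by $\be_i$ for $i\in\beta$.
\item[(P2)] At a state of $\hat T$ with $x_i\ge2$, the row and the column of $\hat T$ equal those of $T^{\{i\}}$. At a state of $T^{\{i\}}$ with $x_{3-i}\ge2$, the row and the column of $T^{\{i\}}$ equal those of $T^{\{1,2\}}$.
\end{itemize}
The next lemma is standard; the convexity argument is Kingman's \cite{Kingman61}.

\begin{lemma} \label{le:regions}
Each $\Gamma^\beta$ is open and convex, and $\Gamma^{\{1,2\}}$ is bounded. If $mM^\beta(\btheta)\le m$ for a positive row vector $m$, then $\btheta$ lies in the closure of $\Gamma^\beta$.
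\end{lemma}

\begin{proof}
By the root test, $\Gamma^\beta=\{\rho<1\}$, where
\[
\rho(\btheta)=\sup_{y,y'}\,\limsup_{n\to\infty}\,\bigl(M^\beta(\btheta)^n(y,y')\bigr)^{1/n}.
\]
This is finite because the row sums of $M^\beta(\btheta)$ are bounded. Each entry of $M^\beta(\btheta)^n$ is a nonnegative combination of exponentials in $\btheta$, hence zero or log-convex by H\"older's inequality. So $\rho$ is convex and continuous, and $\Gamma^\beta$ is open and convex. If $mM^\beta(\btheta)\le m$, then $M^\beta(\btheta)^n(y,y')\le m(y')/m(y)$, so $\rho(\btheta)\le1$ and the open segment from $\btheta$ to $\btheta^0$ lies in $\Gamma^\beta$. Finally, $T^{\{1,2\}}$ has a path from $(\bzero,1)$ to $(\pm\be_i,1)$, say of length $n$ and weight $p>0$. Thus $pe^{\pm\theta_i}\le\rho(\btheta)^n<1$ on $\Gamma^{\{1,2\}}$.
\end{proof}

For $\btheta\in\Gamma^{\{1,2\}}$, the finite irreducible matrix $M^{\{1,2\}}(\btheta)$ has a Perron--Frobenius eigenvalue $\chi_{\btheta}<1$ with a positive right eigenvector $(v_j)$. The function $v_{\btheta}(\bx,j)=e^{\langle\bx,\btheta\rangle}v_j$ then satisfies
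\begin{equation}
T^{\{1,2\}}v_{\btheta}=\chi_{\btheta}v_{\btheta},\qquad
\Phi^{\{1,2\}}v_{\btheta}=\frac{v_{\btheta}}{1-\chi_{\btheta}},\qquad\mbox{where }\Phi^{\{1,2\}}=\sum_{n=0}^\infty(T^{\{1,2\}})^n.
\label{eq:eigen}
\end{equation}

\subsection{The logarithm of the occupation measure}

Until the end of Section \ref{sec:occupation}, fix a nonzero row vector $t\ge0$ supported on the levels $(1,0)$, $(0,1)$ and $(1,1)$, and put $\nu=t\hat\Phi$. Every nonzero row of $\hat\bnu$ has this form. Assumptions \ref{as:irreducible} and \ref{as:finite} give
\begin{equation}
0<\nu<\infty,\qquad \nu\hat T\le\nu\qquad\mbox{on }\hat{\mathbb{S}}.
\label{eq:subinvariant}
\end{equation}
Let $u=-\log\nu$ on $\hat{\mathbb{S}}$, and set $u=0$ on the level zero.

\begin{lemma} \label{le:lipschitz}
On $\mathbb{Z}_+^2\times S_0$ we have $|u(\bx,j)-u(\bx',j')|\le C(1+|\bx-\bx'|)$.
\end{lemma}

\begin{proof}
It suffices to bound $u(y')-u(y)$ from above for all but finitely many pairs $y=(\bx,j)$, $y'=(\bx',j')$ with $|\bx-\bx'|\le1$. By \eqref{eq:subinvariant}, a path of $\hat T$ from $y$ to $y'$ of weight $p$ gives $u(y')-u(y)\le-\log p$. By (P1), it is therefore enough to find paths of bounded length.

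There are finitely many pairs up to translation, so $T^{\{1,2\}}$ joins each pair within some fixed number $N$ of steps. If $x_1,x_2\ge N+2$, that path is a path of $\hat T$ by (P2). There are finitely many pairs with $x_2<N+2$ up to horizontal translation, so $T^{\{1\}}$ joins each of them within some fixed number $N'$ of steps. If $x_1\ge N'+2$, that path is again a path of $\hat T$. The case $x_1<N+2$ is symmetric, and only finitely many pairs remain.
\end{proof}

%
%
\section{Convergence of generating functions} \label{sec:convergence}

\subsection{Lyapunov functions}

We first correct $v_{\btheta}$ so that it has a negative drift on one axis as well as in the interior.

\begin{lemma} \label{le:halfplane}
For $\btheta\in\Gamma^{\{i\}}\cap\Gamma^{\{1,2\}}$, there is a function $f$ on the states of $T^{\{i\}}$ such that $0\le f\le Cv_{\btheta}$ and $T^{\{i\}}f\le f-v_{\btheta}$.
\end{lemma}

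\begin{proof}
Take $i=1$ and write $v=v_{\btheta}$, $\chi=\chi_{\btheta}$ and $q=v1_{\{x_2\le1\}}$. By (P1), (P2) and \eqref{eq:eigen},
\[
T^{\{1\}}v\le\chi v+C_1q .
\]
Let $h=\sum_{n\ge0}(T^{\{1\}})^nq$, and let $q_0$ be the restriction of $q$ to $\{x_1=0\}$. Translation invariance gives
\[
h(\bx,j)=e^{\theta_1x_1}\sum_{n\ge0}\bigl(M^{\{1\}}(\btheta)^nq_0\bigr)((0,x_2),j).
\]
This is finite because $\btheta\in\Gamma^{\{1\}}$ and $q_0$ has finite support. Hence $h\le C_2v$ on the strip $\{x_2\le1\}$. The partial sums $h_n$ of $h$ satisfy the same bound everywhere, by induction: on the strip $h_{n+1}\le h$, and off the strip $h_{n+1}=T^{\{1\}}h_n\le C_2\chi v$. So $h\le C_2v$ everywhere. Since $T^{\{1\}}h=h-q$, the function $f=(v+C_1h)/(1-\chi)$ has the required properties.
\end{proof}

When two such functions are added, each can absorb the error that the other makes on the remaining axis.

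\begin{lemma} \label{le:pair}
Let $\btheta\in\Gamma^{\{1\}}\cap\Gamma^{\{1,2\}}$ and $\btheta'\in\Gamma^{\{2\}}\cap\Gamma^{\{1,2\}}$ satisfy $\theta_1'<\theta_1$ and $\theta_2<\theta_2'$. Then $\nu v_{\btheta}+\nu v_{\btheta'}<\infty$.
\end{lemma}

\begin{proof}
Let $f$ and $f'$ be the functions of Lemma \ref{le:halfplane} for $\btheta$ and $\btheta'$, restricted to $\hat{\mathbb{S}}$. By (P1) and (P2),
\[
\hat Tf\le f-v_{\btheta}+Cv_{\btheta}1_{\{x_1\le1\}},\qquad
\hat Tf'\le f'-v_{\btheta'}+Cv_{\btheta'}1_{\{x_2\le1\}}.
\]
As $|\bx|\to\infty$, we have $v_{\btheta}/v_{\btheta'}\to0$ on $\{x_1\le1\}$ and $v_{\btheta'}/v_{\btheta}\to0$ on $\{x_2\le1\}$. Hence $F=f+f'$ satisfies
\[
\tfrac12(v_{\btheta}+v_{\btheta'})\le F-\hat TF+\kappa
\]
for some finitely supported function $\kappa\ge0$. Multiply on the left by the finitely supported vector $t\hat T^n$ and sum over $n$. The terms containing $F$ telescope, and we obtain $\frac12(\nu v_{\btheta}+\nu v_{\btheta'})\le tF+\nu\kappa<\infty$.
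\end{proof}

\subsection{An upper bound on the occupation measure}

Let $B_i=\{(\bx,j)\in\hat{\mathbb{S}};\ x_{3-i}\le1\}$ be the strip along the $i$th axis, and put
\[
\xi_{\bc,i}(r)=\sup\{\langle\bc,\btheta\rangle;\ \btheta\in\Gamma^{\{1,2\}},\ \theta_i<r\}.
\]

\begin{proposition} \label{pr:upper}
Let $\bs$ be feasible. Then
\begin{equation}
\sum_{(\bx,j)\in B_i}e^{rx_i}\nu(\bx,j)<\infty\qquad\mbox{for } r<s_i,\ i=1,2,
\label{eq:strip}
\end{equation}
and, for every $\bc\in\mathbb{Z}_+^2\setminus\{\bzero\}$ and $j\in S_0$,
\begin{equation}
\liminf_{n\to\infty}\frac{u(n\bc,j)}{n}\ge\min_{i=1,2}\xi_{\bc,i}(s_i).
\label{eq:liminf}
\end{equation}
\end{proposition}

\begin{proof}
Since the regions are open, $\btheta^0$ satisfies both inequalities \eqref{eq:feasible} strictly. Since they are convex, the right-hand sides of \eqref{eq:feasible} are concave in $\bs$. Hence $\bs'=(1-\varepsilon)\bs+\varepsilon\btheta^0$ also satisfies both inequalities strictly for $0<\varepsilon<1$. That is, there are $\btheta\in\Gamma^{\{1\}}\cap\Gamma^{\{1,2\}}$ and $\btheta'\in\Gamma^{\{2\}}\cap\Gamma^{\{1,2\}}$ with
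\[
\theta_1'<s_1'<\theta_1,\qquad\theta_2<s_2'<\theta_2'.
\]
Lemma \ref{le:pair} shows that the sum in \eqref{eq:strip} is finite for $r\le s_i'$. Letting $\varepsilon\to0$ proves \eqref{eq:strip}.

Every path that contributes to $\nu(y)=(t\hat\Phi)(y)$ starts in $B_1\cup B_2$. Cut it at its last visit to that set. Each later step ends at a state with $x_1,x_2\ge2$, so by (P2) it has the same weight under $T^{\{1,2\}}$. Therefore
\begin{equation}
\nu(y)\le\sum_{i=1,2}\ \sum_{y'\in B_i}\nu(y')\,\Phi^{\{1,2\}}(y',y).
\label{eq:lastexit}
\end{equation}
By \eqref{eq:eigen}, $\Phi^{\{1,2\}}(y',y)\le(1-\chi_{\btheta})^{-1}v_{\btheta}(y')/v_{\btheta}(y)$ for every $\btheta\in\Gamma^{\{1,2\}}$. In the $i$th sum, use this with any $\btheta^{(i)}\in\Gamma^{\{1,2\}}$ such that $\theta_i^{(i)}<s_i$. Then \eqref{eq:strip} gives
\[
\nu(\bx,j)\le C\bigl(e^{-\langle\bx,\btheta^{(1)}\rangle}+e^{-\langle\bx,\btheta^{(2)}\rangle}\bigr).
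\]
So the limit inferior in \eqref{eq:liminf} is at least $\min_i\langle\bc,\btheta^{(i)}\rangle$. It remains to optimize over $\btheta^{(1)}$ and $\btheta^{(2)}$ separately.
\end{proof}

\begin{remark}
All points near $\btheta^0$ are feasible. By \eqref{eq:strip}, the generating functions of $\hat\bnu$ along both axes therefore converge near $\btheta^0$. Thus Assumption 4.2 of \cite{Ozawa25} follows from the other assumptions, as Remark 4.1 there suggests.
\end{remark}

%
%
\section{Asymptotics of the occupation measure} \label{sec:occupation}

\subsection{Averaging over translations}

The lower bound on $\nu$ rests on one observation: the mean slope of $u$, under a nearly translation invariant distribution, lies asymptotically in the closure of the relevant region $\Gamma^\beta$.

\begin{lemma} \label{le:average}
Let $\bX_n$, $n\ge1$, be random points of $\{\bx\in\mathbb{Z}_+^2;\ \alpha(\bx)=\beta\}$, each with finitely many values. Suppose that, for every $i\in\beta$, the total variation distance between the laws of $\bX_n+\be_i$ and $\bX_n$ tends to $0$. Then there is a point $\btheta$ in the closure of $\Gamma^\beta$ such that, along a subsequence,
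\[
\mathbb{E}[u(\bX_n+\bx,1)-u(\bX_n,1)]\to\langle\bx,\btheta\rangle\qquad\mbox{for all $\bx\in\mathbb{Z}_+^2$ with $\alpha(\bx)\subset\beta$}.
\]
\end{lemma}

\begin{proof}
For $y\in\mathbb{Z}_+^2\times S_0$, the function $\psi_y(\bz)=u(\bz+y)-u(\bz,1)$ is bounded on $\mathbb{Z}_+^2$ by Lemma \ref{le:lipschitz}. By a diagonal argument, pass to a subsequence along which $w(y)=\lim_n\mathbb{E}\,\psi_y(\bX_n)$ exists for every $y$. Put $\theta_i=w(\be_i,1)$. We have the identity
\[
\psi_{\be_i+y}(\bX_n)=\psi_y(\bX_n+\be_i)+\psi_{(\be_i,1)}(\bX_n).
\]
Taking expectations and using the total variation hypothesis, we get
\begin{equation}
w(\be_i+y)=w(y)+\theta_i\qquad\mbox{for }i\in\beta.
\label{eq:linear}
\end{equation}
Since $w(\bzero,1)=0$, this proves the stated convergence.

Now let $y=(\bx,j)$ have $x_i\ge2$ for all $i\in\beta$. By (P1) and (P2), the inequality $\nu\hat T\le\nu$ at the state $\bX_n+y$ reads
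\[
\sum_{y'}T^\beta(y',y)\exp\bigl(\psi_y(\bX_n)-\psi_{y'}(\bX_n)\bigr)\le1,
\]
where $y'$ runs over the finitely many states with $T^\beta(y',y)>0$. Take expectations, apply Jensen's inequality to each term, and let $n\to\infty$. The result is
\[
\sum_{y'}e^{-w(y')}\,T^\beta(y',y)\le e^{-w(y)}.
\]
By \eqref{eq:linear} and \eqref{eq:M}, this says that $mM^\beta(\btheta)\le m$, where $m$ is the restriction of $e^{-w}$ to the states with $x_i=0$ for all $i\in\beta$. Lemma \ref{le:regions} completes the proof.
\end{proof}

For $\bc\in\mathbb{Z}_+^2$ and $\bd\in\mathbb{R}^2$, put
\[
U(\bc)=\limsup_{n\to\infty}\frac{u(n\bc,1)}{n},\qquad H(\bd)=\sup\{\langle\bd,\btheta\rangle;\ \btheta\in\Gamma^{\{1,2\}}\}.
\]
By Lemma \ref{le:lipschitz}, $U$ is finite, does not change if the phase $1$ is replaced by another, and satisfies $U(k\bc)=kU(\bc)$ for $k\in\mathbb{Z}_+$. The function $H$ is finite and continuous because $\Gamma^{\{1,2\}}$ is bounded.

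\begin{proposition} \label{pr:lower}
For $i=1,2$ and $\ba,\bb\in\mathbb{Z}_+^2$,
\begin{align}
&U(\be_i)\le\sup\{\theta_i;\ \btheta\in\Gamma^{\{i\}}\}, \label{eq:axis}\\
&U(\bb)\le U(\ba)+H(\bb-\ba). \label{eq:triangle}
\end{align}
\end{proposition}

\begin{proof}
Let $K_n$ be uniform on $\{1,\dots,n\}$. For \eqref{eq:axis}, take $\beta=\{i\}$ and $\bX_n=K_n\be_i$. The total variation distance in Lemma \ref{le:average} is $1/n$, and by telescoping
\[
\mathbb{E}[u(\bX_n+\be_i,1)-u(\bX_n,1)]=\frac{u((n+1)\be_i,1)-u(\be_i,1)}{n}.
\]
Apply the lemma to a subsequence along which this tends to $U(\be_i)$. It gives $U(\be_i)=\theta_i$ for some $\btheta$ in the closure of $\Gamma^{\{i\}}$.

For \eqref{eq:triangle}, take $\beta=\{1,2\}$ and average over a thin tube from $n\ba$ to $n\bb$. Let $\bZ_n$ be uniform on $\{1,\dots,\lceil\sqrt n\,\rceil\}^2$ and independent of $K_n$, and put
\[
\bX_n=(n-K_n)\ba+(K_n-1)\bb+\bZ_n.
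\]
Because of $\bZ_n$, both total variation distances are at most $n^{-1/2}$. By telescoping and Lemma \ref{le:lipschitz},
\begin{align*}
\mathbb{E}[u(\bX_n+\bb,1)-u(\bX_n+\ba,1)]
&=\frac1n\,\mathbb{E}[u(n\bb+\bZ_n,1)-u(n\ba+\bZ_n,1)]\\
&=\frac{u(n\bb,1)-u(n\ba,1)}{n}+O(n^{-1/2}).
\end{align*}
Apply Lemma \ref{le:average} to a subsequence along which $u(n\bb,1)/n\to U(\bb)$. It gives a point $\btheta$ in the closure of $\Gamma^{\{1,2\}}$ with $U(\bb)-U(\ba)\le\langle\bb-\ba,\btheta\rangle\le H(\bb-\ba)$.
\end{proof}

\subsection{Identifying the decay rates}

\begin{theorem} \label{th:occupation}
Under Assumptions \ref{as:irreducible}--\ref{as:common}, there is a coordinate-wise greatest feasible point $\bs^*$, which is therefore the unique feasible maximizer of $s_1+s_2$. Formula \eqref{eq:main_o} holds for every $\bc\in\mathbb{Z}_+^2\setminus\{\bzero\}$, every $j\in S_0$ and every $j_0$ such that row $j_0$ of $\hat\bt_{01}$ is nonzero. For $\bc=\be_i$, the limit is $-s_i^*$.
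\end{theorem}

\begin{proof}
Put $\btau=(U(\be_1),U(\be_2))$. By \eqref{eq:strip}, $\btau\ge\bs$ for every feasible $\bs$. All points near $\btheta^0$ are feasible, so $\btau>\btheta^0$. We first show that
\begin{equation}
U(\bc)\le\xi_{\bc,i}(\tau_i),\qquad i=1,2.
\label{eq:limsup}
\end{equation}
Take $\ba=k\be_i$ and $\bb=l\bc$ in \eqref{eq:triangle}, with integers $k\ge0$ and $l\ge1$, and divide by $l$. This gives
\begin{equation}
U(\bc)\le\lambda\tau_i+H(\bc-\lambda\be_i)
\label{eq:broken}
\end{equation}
for $\lambda=k/l$, and hence by continuity for every $\lambda\ge0$. The function $\xi_{\bc,i}$ is concave and nondecreasing, and it is finite near $\tau_i$ because $\tau_i>\theta_i^0$. So it has a supporting line at $\tau_i$, of some slope $\lambda\ge0$. For $\btheta\in\Gamma^{\{1,2\}}$ and $r>\theta_i$,
\[
\langle\bc,\btheta\rangle\le\xi_{\bc,i}(r)\le\xi_{\bc,i}(\tau_i)+\lambda(r-\tau_i).
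\]
Letting $r\downarrow\theta_i$ and taking the supremum over $\btheta$, we get $\lambda\tau_i+H(\bc-\lambda\be_i)\le\xi_{\bc,i}(\tau_i)$. Together with \eqref{eq:broken}, this proves \eqref{eq:limsup}.

Next we show that $\btau$ is feasible. Consider the intervals
\[
I=\{\theta_1;\ \btheta\in\Gamma^{\{1\}}\},\qquad J=\{\theta_1;\ \btheta\in\Gamma^{\{1,2\}},\ \theta_2<\tau_2\}.
\]
We have $\tau_1\le\sup I$ by \eqref{eq:axis}, and $\tau_1\le\sup J$ by \eqref{eq:limsup} with $\bc=\be_1$ and $i=2$. Both intervals contain $\theta_1^0$, so $\tau_1\le\sup(I\cap J)$. As $\Gamma^{\{1\}}=I\times\mathbb{R}$, this is \eqref{eq:feasible} for $i=1$. The case $i=2$ is symmetric.

Thus $\btau$ is the greatest feasible point $\bs^*$. Now \eqref{eq:liminf} with $\bs=\bs^*$ and \eqref{eq:limsup} give $u(n\bc,j)/n\to\min_i\xi_{\bc,i}(s_i^*)$. When $t$ is row $j_0$ of $\hat\bt_{01}$, this is \eqref{eq:main_o}.
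\end{proof}

The theorem shows that the generating function of $\nu$ along the $i$th axis has radius of convergence $e^{s_i^*}$, as in Theorem 4.1 of \cite{Ozawa25}. The two-variable domain of Theorem 4.2 there was not needed above, but it follows from the same inequalities.

\begin{corollary}
Under Assumptions \ref{as:irreducible}--\ref{as:common}, the interior of the set of $\bfeta\in\mathbb{R}^2$ for which $\sum_{\bx,j}e^{\langle\bx,\bfeta\rangle}\nu(\bx,j)$ is finite equals $\{\bfeta;\ \bfeta<\btheta<\bs^*\mbox{ for some }\btheta\in\Gamma^{\{1,2\}}\}$.
\end{corollary}

\begin{proof}
Let $\btheta\in\Gamma^{\{1,2\}}$ with $\btheta<\bs^*$. Multiply \eqref{eq:lastexit} by $v_{\btheta}(y)$ and sum over $y$. By \eqref{eq:eigen} and \eqref{eq:strip}, $\nu v_{\btheta}<\infty$, which proves one inclusion.

Conversely, suppose that the series converges at $\bfeta$. Then $\langle\bc,\bfeta\rangle\le U(\bc)$ on $\mathbb{Z}_+^2$, and in particular $\bfeta\le\bs^*$. We claim that the rectangle $\{\btheta;\ \bfeta\le\btheta\le\bs^*\}$ meets the closure of $\Gamma^{\{1,2\}}$. If not, these two compact convex sets are strictly separated by an integer vector $\bd$. Writing $\bd^+$ and $\bd^-$ for its positive and negative parts, we then have
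\[
H(\bd)<\langle\bd^+,\bfeta\rangle-\langle\bd^-,\bs^*\rangle.
\]
If $\bd^+=\bzero$, this contradicts $\btheta^0<\bs^*$. Otherwise $\bd^-$ lies on an axis, so the right-hand side is at most $U(\bd^+)-U(\bd^-)$, which contradicts \eqref{eq:triangle}. This proves the claim. For an interior point $\bfeta$, apply the claim to $\bfeta+(\varepsilon,\varepsilon)$ with small $\varepsilon>0$, and move the resulting point slightly towards $\btheta^0$. This gives $\btheta\in\Gamma^{\{1,2\}}$ with $\bfeta<\btheta<\bs^*$.
\end{proof}

%
%
\section{Asymptotics of the hitting measure} \label{sec:hitting}

As in \cite{Ozawa25}, we pass to the hitting measure by transposition. The matrix $T^\top$ does not have exactly the block form of $T$, which is why we have worked with (P1) and (P2).

\begin{theorem} \label{th:hitting}
Under Assumptions \ref{as:irreducible}--\ref{as:common}, the point $\bs_R^*$ exists and is unique. Formula \eqref{eq:main_h} holds for every $\bc\in\mathbb{Z}_+^2\setminus\{\bzero\}$, every $j\in S_0$ and every $j_0$ such that column $j_0$ of $\hat\bt_{10}$ is nonzero.
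\end{theorem}

\begin{proof}
Replace $\hat T$ and the three matrices $T^\beta$ by their transposes. This preserves (P1), (P2) and Assumptions \ref{as:irreducible} and \ref{as:finite}. By translation invariance, the matrix \eqref{eq:M} becomes $M^\beta(-\btheta)^\top$. Hence $\Gamma^\beta$ becomes $\Gamma_R^\beta$, and Assumption \ref{as:common} holds with $-\btheta^0$. Let $t$ be the transpose of column $j_0$ of $\hat\bt_{10}$. It is supported on the levels $(1,0)$, $(0,1)$ and $(1,1)$, and $t\hat\Phi^\top$ is the transpose of column $j_0$ of $\hat\bg$. Sections \ref{sec:preliminary}--\ref{sec:occupation} therefore apply to $\nu=t\hat\Phi^\top$ and give \eqref{eq:main_h}.
\end{proof}

%
%
\section{Concluding remark} \label{sec:conclusion}

The two halves of the proof depend on the dimension in different ways. Lemma \ref{le:average} uses only subinvariance, translation invariance and the Lipschitz bound, and it treats the axes and the interior alike. Lemma \ref{le:halfplane} uses the fact that the strip along an axis has finitely many states up to translation. In three dimensions, the boundary of the model induced along an axis contains two half-planes, so that step would require a new argument.

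%
%
\end{document}
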